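# The Price of Serving Every Group: How Much Overparametrization Calibrated DRO and Data Curation Require

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural goal of bias mitigation is one model that performs, on each of $K$ groups, within $\varepsilon$ of the best model trained for that group alone. Słowik and Bottou recommend pursuing this goal with calibrated Distributionally Robust Optimization (DRO), implemented by reweighting the data, and suggest overparametrization when this fails. We determine how much overparametrization is needed in the worst case, for ReLU networks of any depth with arbitrary real weights. When calibrated DRO is solved exactly, the required growth factor is exactly a $K$-step Fibonacci number. When one minimizes the best possible mixture of the group risks, the factor is $2^{K/\varepsilon}$, up to a constant that depends only on $K$. For two groups, the rates are $(2.618\ldots)^{1/\varepsilon}$ and $4^{1/\varepsilon}$. Overparametrization therefore always succeeds when groups are identified in the input, but its price can be exponential, and it is strictly higher for data curation than for DRO.

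## 1 Introduction

Is a model that neglects a subpopulation better repaired by changing the data or by changing the algorithm? Słowik and Bottou [2021] relate the two options by showing that local minima of DRO are stationary points of the risk of some mixture of the groups. They then recommend a procedure: measure the best risk $r_k^*$ that the model can reach on each group alone, and run a Lagrangian DRO algorithm with these numbers as calibration constants.

Such an algorithm trains on a succession of mixtures. Their Appendix A.4 observes that it may be unable to bring all the risks near $r_k^*$ at once, and proposes a larger network as the cure. How much larger is left open. The question is delicate because a larger network also has better specialists. Enlarging the model lowers the calibration constants, and the difficulty may return.

This paper makes three contributions.

1. We find the exact worst-case factor by which a network must grow before calibrated DRO meets the goal (Theorem 1).
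2. We find the corresponding factor for data curation, up to a constant for each $K$. Its exponential rate is strictly larger, and equal weights already attain it (Theorem 2). For two groups we also treat every fixed mixture, and give problems on which DRO succeeds and every mixture fails over an exponentially long range of sizes (Theorem 3).
3. We show that freezing the calibration constants removes the exponential growth, but leaves a factor of order $1/\varepsilon$ between the two methods (Theorem 4).

All proofs are in the Appendix.

## 2 DRO and data curation as the model grows

Fix $K\ge2$ and $\varepsilon\in(0,1)$. A *problem* consists of distributions $P_1,\dots,P_K$ of pairs $(x,y)\in\mathbb R^d\times[-1,1]$, in any dimension $d$, such that the first coordinate of $x$ equals $k$ under $P_k$. The model can thus see the group, and the groups compete only for capacity.

A *network* is a directed acyclic graph with ReLU hidden units and one affine output unit. Its *size* is its number of weights and biases. A network $f$ predicts $\bar f$, its output clipped to $[-1,1]$. The risks and the calibration constants at size $m$ are
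$$C_k(f)=\mathbb E_{P_k}(y-\bar f(x))^2,\qquad r_k^*(m)=\inf_{\mathrm{size}(f)\le m}C_k(f).$$
We include limits of risk vectors of networks of size at most $m$, so that all minima exist. A solution at size $m$ is *acceptable* if
$$C_k\le r_k^*(m)+\varepsilon\quad\text{for every }k. \tag{1}$$

We say that a size $m$ is:

- *good for DRO* if $\min_f\max_k\,(C_k(f)-r_k^*(m))\le\varepsilon$, that is, if an acceptable solution exists;
- *good for the mixture* $\lambda$, a probability vector, if some minimizer of $\sum_k\lambda_kC_k$ at size $m$ is acceptable;
- *good for curation* if it is good for some $\lambda$.

The last definition favors the curator, who may choose the mixture for each problem and size, and may break ties at will. For each method, the *overparametrization factor* is
$$\Phi=\limsup_{m_0\to\infty}\ \sup_{\text{problems}}\ \min\{m/m_0:\ m\ge m_0,\ m\text{ is good}\}.$$
We write $\Phi_{\rm DRO}$, $\Phi_\lambda$ and $\Phi_{\rm cur}$ for the three factors. Clearly $\Phi_{\rm DRO}\le\Phi_{\rm cur}\le\Phi_\lambda$.

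Define the $K$-step Fibonacci numbers by $F_j=0$ for $j\le0$, $F_1=1$, and $F_j=F_{j-1}+\dots+F_{j-K}$ for $j\ge2$.

**Theorem 1 (Calibrated DRO).** *Let $n=\lceil1/\varepsilon\rceil-1$. Then $\Phi_{\rm DRO}=F_{Kn+1}$.*

For fixed $K$ this is of order $\varphi_K^{K/\varepsilon}$, where $\varphi_K<2$ is the positive root of $x^K=x^{K-1}+\dots+1$. In particular, $\varphi_2$ is the golden ratio. Curation replaces $\varphi_K$ by $2$.

**Theorem 2 (Data curation).** *With $\lambda=(1/K,\dots,1/K)$,*
$$2^{K/\varepsilon-2K}\le\Phi_{\rm cur}\le\Phi_\lambda\le2^{K/\varepsilon}.$$

For two groups we can also measure the cost of leaving the data unbalanced. Let $H$ be the binary entropy in bits.

**Theorem 3 (Two groups).** *Let $K=2$, let $\lambda=(1-\pi,\pi)$ with $0<\pi\le1/2$, and put $A=H(\pi)/\pi$. Then*
$$2^{A(1/\varepsilon-1)}\le\Phi_\lambda\le2^{A/\varepsilon}.$$
*Moreover, for $1\le Z<4^{1/\varepsilon-1}$ and all sufficiently large $m_0$, there is a problem on which every size in $[m_0,Zm_0]$ is good for DRO and none is good for curation.*

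The upper bounds for mixtures hold even if every minimizer is required to be acceptable. Since $2^A\sim e/\pi$ as $\pi\to0$, two groups give the following picture.

| Method | Growth rate | Factor at $\varepsilon=0.1$ |
|---|---|---|
| Fixed mixture, small minority share $\pi$ | about $(e/\pi)^{1/\varepsilon}$ | above $10^{12}$ for $\pi=0.1$ |
| Best mixture | $4^{1/\varepsilon}$ | between $262{,}144$ and $1{,}048{,}576$ |
| Calibrated DRO | $(2.618\ldots)^{1/\varepsilon}$ | exactly $4{,}181$ |

The Fibonacci numbers have a simple origin. DRO can place one specialist per group side by side. If this combination is unacceptable, some group has a markedly better specialist whose size is at most the sum of the $K$ current sizes. We substitute it and try again. The sizes grow fastest when the groups take turns.

A mixture can fail even when an acceptable combination fits in the model. Suppose that a large specialist for one group also serves another group, but not quite well enough. Merging the budgets of the two groups into one such specialist can lower the average risk while violating (1). Changing the weights then only changes which group is neglected.

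The main technical step is to make these situations occur for actual networks. We hide the label in a small offset from a generic piecewise linear surface. A transcendence degree argument shows that reading the offset takes almost as many parameters as describing the surface, whatever the architecture.

## 3 Frozen calibration constants

One may instead keep the constants measured at the initial size, replacing $r_k^*(m)$ by $r_k^*(m_0)$ in (1) and in the DRO objective. Write $\Phi^0$ for the resulting factors.

**Theorem 4 (Frozen calibration).** *We have $\Phi^0_{\rm DRO}=K$ and $(K-1)/\varepsilon\le\Phi^0_{\rm cur}\le K/\varepsilon+1$.*

The exponential price thus comes from asking that every group share in the benefits of the larger model. A separation between DRO and curation is present under both conventions.

## 4 Practical consequences

> **Enlarging a model to reduce bias**
>
> 1. State the size at which the calibration constants were measured. This choice separates a linear price from an exponential one.
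> 2. Balance the groups first. In the worst case, further tuning of the weights does not improve the exponential rate.
> 3. When every mixture fails, try combining smaller specialists before adding capacity. An acceptable solution may already exist.

Our results concern population risks and global minima. They apply to a Lagrangian algorithm whose inner loop minimizes each mixture globally. They do not exclude that an incomplete optimizer happens upon an acceptable point.

The hard problems are artificial, and the networks that solve them use very large weights. The problems depend on $m_0$, although their dimension does not. Some dependence is unavoidable, because on a fixed problem the constants $r_k^*(m)$ eventually stop moving appreciably.

## 5 Related work

Calibrated DRO with the constants $r_k^*$ is the minimax regret objective studied by Agarwal and Zhang [2022]. Their guarantees give small regret provided that the class contains a function with small regret on all distributions. Theorem 1 determines how far a ReLU class must grow for this condition to hold. Multi-group learning [Tosh and Hsu, 2022] competes with a fixed benchmark class, as in Section 3.

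Sagawa et al. [2020] and Słowik and Bottou [2021] give nonconvex examples that separate DRO from reweighting in a fixed model. Hu et al. [2023] prove related failures for underparametrized linear multi-task networks. In the positive direction, Elenter et al. [2024] bound the errors of Lagrangian minimizers in terms of an assumed approximation error of the model. These works do not determine the range of sizes over which failure can persist.

The closest argument is that of Błasiok et al. [2023]. They show that loss minimization yields multicalibration at all but a few network sizes, because each failure gives a loss reduction at a larger size. Our upper bounds for curation in Theorems 2 and 4 adapt that argument directly. Their matching lower bound is for juntas, whereas our lower bounds are for networks.

Our construction uses three earlier ideas. Drucker [2009] realizes prescribed subadditive costs of joint computation in the decision tree model. Michaud et al. [2023] model scaling by skills that are acquired all at once. Counting parameters by transcendence degree goes back to Motzkin and Belaga [see Bürgisser et al., 1997]. To our knowledge, the factors in Theorems 1–3 and the separation between them are new.

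## 6 Conclusion

Overparametrization does eventually let data curation serve every identifiable group almost as well as a specialist would. The guarantee is exponential in $K/\varepsilon$ and cannot be improved beyond a constant depending on $K$. For two groups, the factor for curation is about the $1.44$th power of the factor for DRO. The two exponents approach each other as $K$ grows. It remains open whether the same factors hold when the weights are polynomially bounded.

## A Theoretical Appendix

**Notation.** The *gain* of $f$ on group $k$ is $1-C_k(f)$. For real $m\ge1$, let $G(m)$ be the closure of the set of gain vectors of networks of size at most $m$. Put $g_k^*(m)=1-r_k^*(m)$. The zero network has size one and nonnegative gains, so $g_k^*$ is nondecreasing with values in $[0,1]$.

Inequalities and maxima of vectors are taken coordinatewise. Thus $\gamma\in G(m)$ is acceptable when $\gamma\ge g^*(m)-\varepsilon$, and training on a mixture maximizes $\lambda\cdot\gamma$. Logarithms are in base two.

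### A.1 Combining networks costs at most the sum of their sizes

**Lemma 1.** *There is an integer $c$, depending only on $K$, such that $\gamma\in G(m)$ and $\gamma'\in G(m')$ imply $\max(\gamma,\gamma')\in G(m+m'+c)$.*

*Proof.* With $O(K)$ parameters, compute a function $\iota$ of the first input coordinate that equals $1$ on the groups where $\gamma_k\ge\gamma_k'$ and $0$ on the others. For networks $f,f'$, the function
$$(\bar f+2\iota-1)_++(\bar f'+1-2\iota)_+-1$$
equals $\bar f$ when $\iota=1$ and $\bar f'$ when $\iota=0$. Clipping costs $O(1)$ parameters: turn the output unit into $a=(f+1)_+$ and use $\bar f=a-(a-2)_+-1$. Apply this to networks whose gains approach $\gamma$ and $\gamma'$. ∎

### A.2 Networks can be made to follow a price list

An *offer* is a pair $(p,v)$ with price $p>0$ and gain $v\in[0,1]^K$. A *menu* is a nonempty compact subset of $(0,\infty)\times[0,1]^K$. A *basket* $B$ is a finite list of offers from the menu. Its price $p(B)$ is the sum of their prices, and its gain $v(B)$ is the maximum of their gains. Both are zero for the empty basket.

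**Lemma 2.** *Fix a finite menu, $\eta\in(0,1]$ and $Z\ge1$. For all sufficiently large $m_0$, there is a problem, of dimension independent of $m_0$, such that for every integer $m\in[m_0,Zm_0]$:*

*(a) if $p(B)\le m/m_0$, then $v(B)\in G(m)$;*

*(b) every $\gamma\in G(m)$ satisfies $\gamma\le v(B)+\eta$ for some basket with $p(B)\le(1+\eta)m/m_0$.*

The proof uses a counting fact. For $q\in[L]^R$, let $\chi(q)=(e_{q_1},\dots,e_{q_R})\in\mathbb Q^{RL}$ be its one-hot encoding.

**Lemma 3.** *For nonempty $S\subseteq[L]^R$, the vectors $\chi(q)$, $q\in S$, have rank at least $R(|S|^{1/R}-1)$.*

*Proof.* For $q\in S$, let $d_l(q)$ be the number of values taken in position $l$ by elements of $S$ that agree with $q$ before position $l$. Choosing successive coordinates uniformly among these values produces $q$ with probability $1/\prod_ld_l(q)$. Hence some $q$ has $\prod_ld_l(q)\ge|S|$.

For each $l$ and each available value $j\ne q_l$, pick a corresponding $q'\in S$. The difference $\chi(q')-\chi(q)$ vanishes before block $l$ and equals $e_j-e_{q_l}$ in block $l$. These differences are linearly independent. Their number is $\sum_l(d_l(q)-1)$, and the AM–GM inequality concludes the proof. ∎

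*Proof of Lemma 2.* Let the offers be $(p_i,v_i)$, $i\le N$. Put $\beta=\eta/(2N)$, and choose an integer $R$ with $\beta^{1/R}R/(R+2)>1/(1+\eta)$. Let $L_i=\lfloor(p_im_0-2)/(R(R+2))\rfloor$. For large $m_0$,
$$R(R+2)L_i+2\ \le\ p_im_0\ \le\ (1+\eta)R^2(\beta^{1/R}L_i-1). \tag{2}$$

**The surfaces.** For $i\le N$, $l\le R$ and $j\le L_i$, choose $w_{ilj}\in\mathbb R^R$ so close to $e_l$ that $|(w_{ilj}-e_l)\cdot u|<1/8$ on $[0,L_i+1]^R$. Choose all their coordinates algebraically independent over $\mathbb Q$. Define
$$\rho_i(u)=\sum_{l,j}\left(w_{ilj}\cdot u-j+\tfrac12\right)_+.$$
For $q\in[L_i]^R$, the unit $(l,j)$ is active on the cube $q+[-1/8,1/8]^R$ exactly when $j\le q_l$. On that cube, $\rho_i$ is therefore affine with gradient
$$a_i(q)=\sum_lW_{ilq_l},\qquad W_{ilj}=\sum_{j'\le j}w_{ilj'}.$$
The coordinates of the $W_{ilj}$ are again algebraically independent.

**The distributions.** Draw independently a uniform sign $y$, a uniform $\xi\in[0,1]$, and uniform points $q^i\in[L_i]^R$. Then draw each $u_i$ independently and uniformly from the cube around $q^i$. For group $k$, let $I=\{i:\xi\le v_{ik}\}$ and
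$$x=\big(k,(u_i,\zeta_i)_{i\le N}\big),\qquad \zeta_i=\rho_i(u_i)+\tau y\,\mathbf 1\{i\in I\}.$$
The number $\tau>0$ will be chosen last.

**Part (a).** Remove any repeated offers from $B$. By (2), the network $\tau^{-1}\sum_{i\in B}(\zeta_i-\rho_i(u_i))$ has size at most $m$. It predicts $y$ when $I$ meets $B$, and zero otherwise. Its gain is $v(B)$.

**Part (b).** The conclusion is a closed condition on $\gamma$, so it suffices to consider actual networks. Keep $m_0$ and the surfaces fixed, and suppose that networks $f_\tau$ violate (b) along a sequence $\tau\to0$. Passing to a subsequence, assume that they share the same $m$ and the same graph, with at most $m$ parameters $\theta$.

For each activation pattern $\omega$, let $f^\omega_\tau$ be the affine function obtained by replacing the active ReLUs by the identity and the others by zero. Let $U_{\omega i}\in\mathbb R^R$ and $V_{\omega i}\in\mathbb R$ be its coefficients of $u_i$ and $\zeta_i$. These are polynomials in $\theta$ with integer coefficients.

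Pass to a further subsequence on which, for each $(\omega,i)$, either $V_{\omega i}$ is always zero, or it is never zero and $-U_{\omega i}/V_{\omega i}$ converges in $\mathbb R^R\cup\{\infty\}$. Let $S_i$ be the set of $q$ for which $a_i(q)$ is such a limit for some $\omega$. By finiteness, there is $\delta>0$ such that, for all small $\tau$ in the subsequence,
$$\|U_{\omega i}+V_{\omega i}a_i(q)\|_\infty\ge\delta|V_{\omega i}|\qquad\text{for all }\omega,\ i,\text{ and }q\notin S_i. \tag{3}$$
We will show that the basket $B=\{i:|S_i|\ge\beta L_i^R\}$ satisfies (b) for small $\tau$, which is a contradiction.

*The basket is affordable.* Any $m+1$ rational functions of $\theta$ over $\mathbb Q$ satisfy a nonzero polynomial relation over $\mathbb Q$, and this relation passes to finite limits. Hence at most $m$ of the coordinates of the vectors $a_i(q)$, with $i\le N$ and $q\in S_i$, are algebraically independent.

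For each $i\in B$, Lemma 3 gives at least $R(\beta^{1/R}L_i-1)$ points of $S_i$ with linearly independent encodings. Take all $R$ coordinates of $a_i(q)$ at these points, over all $i\in B$. They are linearly independent rational linear forms in the coordinates of the $W_{ilj}$, so they are algebraically independent. By (2),
$$m\ge\sum_{i\in B}R^2(\beta^{1/R}L_i-1)\ge\frac{p(B)\,m_0}{1+\eta}.$$

*The basket accounts for the gain.* Fix a group $k$, and let $\mathcal E$ be the event that $q^i\notin S_i$ for every $i\in I$. Then
$$P_k(\mathcal E^c)\le P_k(I\cap B\neq\emptyset)+N\beta= v_k(B)+\eta/2.$$
The pointwise gain $2y\bar f_\tau-\bar f_\tau^2$ is at most $1$ and at most $2y\bar f_\tau$. The gain on group $k$ is therefore at most
$$v_k(B)+\eta/2+2\,\mathbb E[y\bar f_\tau(x)\mathbf 1_{\mathcal E}]. \tag{4}$$

Condition on values of $I$ and of the $q^i$ for which $\mathcal E$ holds. Then $x=x^\circ(u)+\tau ye$, where $x^\circ$ is affine in $u=(u_i)_i$ and $e$ is the sum of the coordinate directions $\zeta_i$, $i\in I$. The sign $y$ remains uniform and independent of $u$.

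Put $V_\omega=\sum_{i\in I}V_{\omega i}$. Along a line in direction $e$, the function $\bar f_\tau$ is continuous and piecewise affine. Its derivative is almost everywhere either zero, or $V_\omega$ for a pattern with $|f^\omega_\tau|\le1$ at that point. The conditional value of $2\,\mathbb E[y\bar f_\tau]$ is thus
$$\mathbb E_u\big[\bar f_\tau(x^\circ+\tau e)-\bar f_\tau(x^\circ-\tau e)\big]\le\sum_\omega|V_\omega|\int_{-\tau}^{\tau}\Pr_u\big(|f^\omega_\tau(x^\circ(u)+se)|\le1\big)\,ds.$$

If $V_\omega\ne0$, some $i\in I$ has $|V_{\omega i}|\ge|V_\omega|/N$. The gradient of $f^\omega_\tau(x^\circ(u)+se)$ with respect to $u_i$ is $U_{\omega i}+V_{\omega i}a_i(q^i)$. By (3), one of its coordinates has magnitude at least $\delta|V_\omega|/N$. The corresponding coordinate of $u$ is uniform on an interval of length $1/4$, independently of the others. The probability in the integral is therefore at most $8N/(\delta|V_\omega|)$.

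There are at most $2^m$ patterns, so the last term of (4) is at most $2^{m+4}N\tau/\delta$. This is below $\eta/2$ for small $\tau$. ∎

### A.3 A hard menu gives a hard problem

Let $b(z)$ be the coordinatewise supremum of $v(B)$ over baskets with $p(B)<z$. Call $B$ *admissible at $z$* if $p(B)\le z$ and $v(B)\ge b(z)-\varepsilon$.

Given a menu and $Z\ge1$, choose increasing finite submenus whose union is dense. A *$j$-th realization* is a problem given by Lemma 2 for the $j$-th submenu, with $\eta=1/j$ and any $m_0$ large enough for that lemma.

**Lemma 4.** *In each case below, the conclusion holds for all $j$-th realizations once $j$ is large.*

*(i) If no $z\in[1,Z]$ has an admissible basket, then no size in $[m_0,Zm_0]$ is good for DRO.*

*(ii) Let $\Lambda$ be a closed set of mixtures. Suppose that, for every $z\in[1,Z]$, $\lambda\in\Lambda$ and $B$ admissible at $z$, some basket $B'$ has $p(B')<z$ and $\lambda\cdot v(B')>\lambda\cdot v(B)$. Then no size in $[m_0,Zm_0]$ is good for any $\lambda\in\Lambda$.*

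*Both statements hold for frozen calibration when $b(1)$ replaces $b(z)$ in the definition of admissibility.*

*Proof.* Otherwise, for infinitely many $j$, some realization has a good size $m_j$ whose ratio $z_j$ to the initial size lies in $[1,Z]$. Let $\gamma_j\in G(m_j)$ be an acceptable vector witnessing this. In case (ii), it maximizes $\lambda_j\cdot\gamma$ for some $\lambda_j\in\Lambda$.

Lemma 2(b) gives baskets $B_j$ with $p(B_j)\le(1+1/j)z_j$ and $\gamma_j\le v(B_j)+1/j$. Prices in a menu are bounded away from zero, so these baskets have bounded length. Along a subsequence, $z_j\to z$, $\lambda_j\to\lambda$ and $B_j\to B$, with $p(B)\le z$.

Let $p(B')<z$. Then $B'$ is a limit of baskets $B_j'$ from the submenus, and Lemma 2(a) gives $v(B_j')\in G(m_j)$ for large $j$. Acceptability implies $\gamma_j\ge v(B_j')-\varepsilon$, hence $v(B)\ge v(B')-\varepsilon$. Thus $B$ is admissible, which settles (i). In case (ii), optimality also gives $\lambda\cdot v(B)\ge\lambda\cdot v(B')$ for every such $B'$, a contradiction.

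For frozen calibration, derive admissibility from the baskets with $p(B')<1$, whose approximations are realized at the initial size. ∎

Each conclusion implies that the corresponding overparametrization factor is at least $Z$.

### A.4 Calibrated DRO needs a Fibonacci factor

**Theorem 1.** $\Phi_{\rm DRO}=F_{Kn+1}$, *where* $n=\lceil1/\varepsilon\rceil-1$.

*Proof of the upper bound.* Maintain sizes $a_k$ and integers $\ell_k$ with $g_k^*(a_k)\ge\ell_k\varepsilon$, starting from $a_k=1$ and $\ell_k=0$. Test the size
$$s=\max\Big(m_0,\ \sum_ka_k+Kc\Big).$$
By Lemma 1, some $\gamma\in G(s)$ has $\gamma_k\ge\ell_k\varepsilon$ for all $k$. If $g_k^*(s)\le(\ell_k+1)\varepsilon$ for all $k$, then $s$ is good. Otherwise choose a violating $k$, set $a_k=s$, increase $\ell_k$ by one, and test again.

After an update, $\ell_k\varepsilon<g_k^*(s)\le1$, so $\ell_k\le n$. At most $Kn+1$ tests therefore occur. The tested sizes $s_1,s_2,\dots$ are nondecreasing, and $s_1=m_0$ for large $m_0$. The $a_k$ that have been updated come from distinct earlier tests. With $s_i=0$ for $i\le0$, it follows that
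$$s_j\le s_{j-1}+\dots+s_{j-K}+K(c+1)\qquad(j\ge2).$$
By induction, $s_j\le F_jm_0+O_{K,\varepsilon}(1)$ for $j\le Kn+1$. ∎

*Proof of the lower bound.* Put $p_j=\sigma^jF_j$, with $\sigma<1$ close enough to $1$ that
$$p_1,p_2<1<p_3<\dots<p_{Kn+1}.$$
For $1\le j\le Kn$, let offer $j$ have price $p_j$. It gives gain $\lceil j/K\rceil/n$ to the group congruent to $j$ modulo $K$, and zero to the others.

Given $z\in[1,p_{Kn+1}]$, choose $j\in[2,Kn]$ with $p_j<z\le p_{j+1}$. Each of the offers $1,\dots,j$ costs less than $z$. Successive gain levels differ by $1/n>\varepsilon$. Hence, for each positive $i\in(j-K,j]$, an admissible basket contains offer $i$ or a later, more expensive offer for the same group. These groups are distinct, so its price is at least
$$\sigma^j(F_j+\dots+F_{j-K+1})=\sigma^jF_{j+1}>p_{j+1}\ge z.$$
No admissible basket exists. Apply Lemma 4(i) and let $\sigma\to1$. ∎

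### A.5 Data curation needs repeated doubling

**Theorem 2.** $2^{K/\varepsilon-2K}\le\Phi_{\rm cur}\le\Phi_{(1/K,\dots,1/K)}\le2^{K/\varepsilon}$.

*Proof of the upper bound.* Let $E(m)=\max_{\gamma\in G(m)}\sum_k\gamma_k\in[0,K]$. If a maximizer is unacceptable, combine it with the specialist of a neglected group. Lemma 1 gives $E(2m+c)>E(m)+\varepsilon$. Along the sizes $m_{j+1}=2m_j+c$, this occurs fewer than $K/\varepsilon$ times. So all maximizers are acceptable at some $m_j\le2^j(m_0+c)$ with $j<K/\varepsilon$. ∎

*Proof of the lower bound.* The bound is trivial for $\varepsilon\ge1/2$. Otherwise fix $0<T<K(1/\varepsilon-2)$. We can then choose $D>\varepsilon$, $\alpha>D/2$ and $\kappa>0$ with
$$\alpha(2T/K+4)+\kappa(T+2)\le1. \tag{5}$$

**The menu.** We schedule the groups by the wrap-around rule of McNaughton [1959]. Cut $[0,2T]$ into consecutive closed intervals $J_1,\dots,J_K$ of length $2T/K\le T$. Say that group $k$ is *on duty* at $u\in[0,T]$ if $u\in J_k$ or $u+T\in J_k$. At least two distinct groups are on duty at each $u$.

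The duty times of a group form at most two intervals, of total length at most $2T/K$. Extend each interval by $2$ to the left. Let $g_k$ be the continuous function on $[-2,T]$ with $g_k(-2)=0$, slope $\alpha$ on the extended intervals, and slope $\kappa$ elsewhere. It is strictly increasing, and (5) keeps its values in $[0,1]$.

For $t\in[-2,T]$, the offer $[t,k]$, said to be of *type* $k$, has price $2^t$. It gives gain $g_k(t)$ to group $k$ and gain $(g_l(t)-D)_+$ to each group $l\ne k$.

**Admissible baskets.** Let $z=2^u$ with $u\in[0,T]$, so that $b_k(z)=g_k(u)$. Let $B$ be admissible at $z$. A positive gain for group $k$ from an offer of another type is at most $g_k(u)-D$, which is below $g_k(u)-\varepsilon$. Hence every positive coordinate of $v(B)$ is supplied by an offer of its own type. We may keep only the most expensive offer $[s_k,k]$ of each type present, without changing $v(B)$.

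Fix a mixture $\lambda$. Let $i\ne j$ be on duty at $u$, with $\lambda_i\ge\lambda_j$. Both $g_i$ and $g_j$ have slope $\alpha$ on $[u-2,u]$. Since $2\alpha>\varepsilon$, admissibility forces both types to be present, with $s_i,s_j>u-2$.

**A better basket.** If $\lambda_i>0$, replace these two offers by $[t,i]$, where $2^t=2^{s_i}+2^{s_j}\le 2^u$. No third group loses gain. The weighted gain increases by at least
$$\lambda_i\alpha(t-s_i)+\lambda_j\big(\alpha(t-s_j)-D\big)=(\lambda_i-\lambda_j)\alpha(t-s_i)+\lambda_j\big(\alpha(2t-s_i-s_j)-D\big).$$
The AM–GM inequality gives $2t-s_i-s_j\ge2$. Both terms on the right are therefore nonnegative, and at least one is positive.

If $\lambda_i=\lambda_j=0$, choose $l$ with $\lambda_l>0$. Replace the offers of types $i$, $j$ and $l$ by one offer of type $l$ with the same total price. The gain of group $l$ strictly increases, and no group of positive weight loses gain.

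In both cases, the strict improvement survives a small reduction in the price of the new offer. Lemma 4(ii) gives $\Phi_{\rm cur}\ge2^T$. Let $T$ increase to $K(1/\varepsilon-2)$. ∎

### A.6 With two groups, entropy determines the rate

**Theorem 3.** $2^{A(1/\varepsilon-1)}\le\Phi_{(1-\pi,\pi)}\le2^{A/\varepsilon}$. *For $1\le Z<4^{1/\varepsilon-1}$, DRO can succeed and curation fail throughout $[m_0,Zm_0]$.*

*Proof of the upper bound.* Suppose that every size in $[m_0,2^Tm_0]$ has an unacceptable maximizer. Put $h_k(u)=g_k^*(2^um_0)$. Both weights are at least $\pi$. For $u\in[0,T]$, the best weighted gain at size $2^um_0$ is therefore less than $\sum_k\lambda_kh_k(u)-\pi\varepsilon$.

Fix $\sigma\in(0,1)$. For large $m_0$, Lemma 1 lets us combine specialists of sizes $\sigma\lambda_k2^um_0$ within this budget. Thus
$$\pi\varepsilon<\sum_k\lambda_k\big(h_k(u)-h_k(u-a_k)\big),\qquad a_k=\log\frac1{\sigma\lambda_k}.$$
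Since $h_k$ takes values in $[0,1]$, we have $\int_0^T(h_k(u)-h_k(u-a_k))\,du\le a_k$. Integration gives $\pi\varepsilon T\le H(\pi)+\log(1/\sigma)$. Let $\sigma\to1$. ∎

*Proof of the lower bound and of the separation.* Take $D\in(\varepsilon,1)$ and $\alpha>D/A$, and put $T=(1-D)/\alpha$. Use the offers $[t,k]$ of Section A.5, now with $g_1(t)=g_2(t)=D+\alpha t$ on $[-D/\alpha,T]$. As before, a basket admissible at $z\in[1,2^T]$ obtains its two gains from offers $[s_1,1]$ and $[s_2,2]$.

Consider any mixture whose smaller weight is $\pi'\le\pi$, say on group 2. Replace the basket by $[t,1]$, where $2^t=2^{s_1}+2^{s_2}$. The weighted gain increases by at least
$$\alpha\big((1-\pi')(t-s_1)+\pi'(t-s_2)\big)-\pi'D.$$
This is positive when $\pi'=0$. Otherwise, Gibbs' inequality bounds it below by $\alpha H(\pi')-\pi'D$. Concavity of $H$ gives $H(\pi')\ge A\pi'$, so the increase is again positive.

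Lower $t$ slightly and apply Lemma 4(ii) to this closed set of mixtures. Letting $D\to\varepsilon$ and $\alpha\to\varepsilon/A$ sends $T$ to $A(1/\varepsilon-1)$, which proves the lower bound.

For $\pi=1/2$ we have $A=2$, and the argument covers all mixtures. Choose the constants so that $2^T>Z$ and $\alpha<\varepsilon$. Consider a size $m=2^um_0$ with $u\in[0,T]$ in a $j$-th realization. Lemma 2(b) gives $g_k^*(m)\le g_k(u)+o(1)$ as $j\to\infty$. Since $D/\alpha>1$, the submenu contains offers of both types with log-prices in $[u-1-o(1),\,u-1]$. By Lemma 2(a), they give both groups gain at least $g_k(u)-\alpha-o(1)$ at size $m$. These errors are uniform in $u$, so every such size is good for DRO when $j$ is large. ∎

### A.7 Frozen calibration has a linear price

**Theorem 4.** $\Phi^0_{\rm DRO}=K$ *and* $(K-1)/\varepsilon\le\Phi^0_{\rm cur}\le K/\varepsilon+1$.

*Proof.* Lemma 1 combines the $K$ initial specialists at size $K(m_0+c)$. Conversely, for the menu of offers $(\sigma,e_k)$ with $\sigma<1$, an admissible basket costs at least $K\sigma$. Lemma 4(i), with $\sigma\to1$, gives $\Phi^0_{\rm DRO}=K$.

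For equal weights, an unacceptable maximizer now gives $E(m+m_0+c)>E(m)+\varepsilon$. This can occur fewer than $K/\varepsilon$ times in succession, which proves the upper bound for curation.

For the lower bound, fix $Q\in(1,1/\varepsilon)$. Choose a continuous, strictly increasing $\psi:[0,KQ]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)>\varepsilon$ that is strictly convex on each of $[0,Q]$ and $[Q,KQ]$. This is possible because $\varepsilon Q<1$. Choose $p_0>0$ with $\psi(p_0)<\psi(1)-\varepsilon$. The menu consists of the offers $(p,\psi(p)e_k)$ with $p\in[p_0,KQ]$.

After redundant offers are discarded, a basket admissible at $z\le(K-1)Q$ has one offer for each group, of price $p_k>p_0$. Since $\sum_kp_k\le(K-1)Q$, at least two prices $p_i,p_j$ differ from $Q$.

If $\lambda_i+\lambda_j>0$, the function $s\mapsto\lambda_i\psi(p_i+s)+\lambda_j\psi(p_j-s)$ is strictly convex near zero. A small transfer in one of the two directions then increases the weighted gain. If $\lambda_i=\lambda_j=0$, a small transfer from group $i$ to a group of positive weight does so. The improvement survives a slight price reduction, and Lemma 4(ii) gives $\Phi^0_{\rm cur}\ge(K-1)Q$. Let $Q\to1/\varepsilon$. ∎
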